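# A log log(N/K) Barrier for Deterministic Sparse Approximation with a Restricted Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Nesterov's $1/T^2$ rate for least squares survives when the matrix is bounded only on $K$-sparse vectors in $\mathbb R^N$. For deterministic algorithms that use $T$ rounds of matrix-vector products, it does not. With $\ell=\log_2(N/K)\ge2$ and $K$ at least a constant times $T^2$, the optimal normalized objective error has order
$$\min\left\{\frac1T,\ \frac{\ell^2}{T^3}+\frac{\log \ell}{T^2}\right\}.$$
Hence a factor $\log\log(N/K)$ is eventually unavoidable, while the factor $\log(N/K)$ paid by Nesterov's method is not. The matching algorithm is given the target error and bounds on the matrix and the signal. It returns a convex combination of sparse vectors. For spike trains with $K$ spikes, separation $\Delta\ge2$ and length $2K\Delta$, in the same range of $T$, we show that the full factor $\log\Delta$ is necessary once $T\ge\log\Delta$.

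## 1 Introduction

Let $\Phi\in\mathbb R^{M\times N}$ ($M<N$), $u\in\mathbb R^M$ and $\epsilon\ge0$ be given, and suppose that some $K$-sparse vector $x^*$ satisfies
$$f(x^*)\le\epsilon,\qquad f(x)=\|u-\Phi x\|^2 .$$
We study how quickly a method that multiplies by $\Phi$ and $\Phi^T$ can bring $f$ down to $\epsilon$.

Cevher and Jafarpour [1] state two objective bounds of order $1/T^2$ for accelerated hard thresholding. The first involves only the Lipschitz constant on sparse vectors, but requires a near isometry. The second requires no isometry, but involves the global Lipschitz constant, which can be $N/K$ times larger, and an online error term. The natural common improvement is a $1/T^2$ bound with the restricted constant and no lower isometry assumption. We show that no deterministic algorithm has such a bound, and we determine up to constants how close one can come when $K\gtrsim T^2$.

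## 2 Preliminaries

We use two of the models in [1]. The set $\Sigma_K$ contains the vectors with at most $K$ nonzero entries. Its subset $\Sigma_{K,\Delta}$ contains those whose nonzero entries are separated by at least $\Delta$ zeros. Given a model $\Sigma$ and $L,R>0$, an instance is *admissible* if
$$\|\Phi x\|^2\le L\|x\|^2\ \text{ for all }x\in\Sigma,\qquad f(x^*)\le\epsilon\ \text{ for some }x^*\in\Sigma\text{ with }\|x^*\|\le R. \tag{1}$$
It is *noiseless* if $\epsilon=0$. For $\Sigma_K$, the best $L$ is $L_K/2$ in the notation of [1]. Since $L_K\le L_{3K}\le3L_K$, our results can equally be read with $L_{3K}$.

An *algorithm* knows the model, the dimensions, $u,\epsilon,L,R$ and $T\ge2$. In each of $T$ rounds it deterministically selects arbitrary vectors $x_t,y_t$ and receives $\Phi x_t$ and $\Phi^Ty_t$. It then outputs any $\hat x\in\mathbb R^N$. A gradient costs two rounds, and all other computation, including model projection, is free. By scaling, we may fix $L$ and $R$ at convenient values in the proofs.

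Let $\mathcal B$ be the convex hull of $\{x\in\Sigma:\|x\|\le R\}$. For $\Sigma_K$ this is a ball of the $K$-support norm [3]. We write $x(i)$ for an entry of $x$, and $\|x\|_{(K)}$ for the Euclidean norm of its $K$ largest entries in magnitude. For $\Sigma_K$, the first condition in (1) says that $\|\Phi^Tq\|_{(K)}^2\le L$ for all unit vectors $q$.

Throughout, $\log$ has base 2, $\ell=\log(N/K)$, and $c,C$ are positive absolute constants. We use the fact that the unit sphere of $\mathbb R^s$ has a $\frac12$-net with at most $5^s$ points [17, Corollary 4.2.13].

## 3 Algebraic pursuits and the optimal rate

In [1, Theorem 1], the FLIHT scheme of [4] is stated to have objective error $O(L_{3K}R^2/T^2)$ when $L_{2K}\lesssim2\mu_{2K}$, where $\mu_{2K}$ is the lower isometry constant. When $L_{2K}<2\mu_{2K}$, plain hard thresholding already converges linearly on noiseless data [5]. The objective bound for NIHT in [1, Theorem 2] drops this assumption and uses the matrix norm. We rely on neither statement.

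Under (1) alone, the Frank–Wolfe method has error $O(LR^2/T)$ [6]. Nesterov's method [2], with a prox-function that combines the squared $\ell_2$ and $\ell_{1+1/\ell}$ norms, has error $O(LR^2\ell/T^2)$. The classical lower bound is $cLR^2/T^2$ for $T\le cK$ [7].

The closest recent results concern matrix games. Karmarkar, O'Carroll and Sidford [8] and Kornowski and Shamir [9] determine their deterministic matrix-vector complexity up to polylogarithmic factors; see [10] for randomized lower bounds. Applied to the $\ell_1$ ball of radius $\sqrt KR$, the method of [8] has noiseless error $\tilde O(KLR^2/T^3)$. This improves on $1/T^2$ only when $T$ exceeds $K$. These results do not identify the dependence on $N/K$ for smaller $T$.

Define
$$\rho(T)=\min\left\{\frac1T,\ \frac{\ell^2}{T^3}+\frac{\log\ell}{T^2}\right\}.$$

**Theorem 1** *Let $N\ge4K$ and $K\ge CT^2$. For every deterministic $T$-round algorithm, there is a noiseless admissible instance for $\Sigma_K$ on which $f(\hat x)\ge cLR^2\rho(T)$.*

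The rate has three regimes.

| Rounds | Order of $\rho(T)$ |
|---|---|
| $T\le\ell$ | $1/T$ |
| $\ell\le T\le\ell^2/\log\ell$ | $\log^2(N/K)/T^3$ |
| $T\ge\ell^2/\log\ell$ | $\log\log(N/K)/T^2$ |

To match Theorem 1, we introduce an algorithm that we call *multilevel pursuit* (MLP). Normalize $L=R^2=K$ and set $n=\lfloor T/2\rfloor$. If $u=0$, return $0$. Otherwise let $q_0=u/\|u\|$ and $\psi_0=\Phi^Tq_0$.

At step $t=1,\dots,n$, let $P_t$ be the orthogonal projector onto the span of $q_0,\dots,q_{t-1}$. The convex set
$$\mathcal X_t=\{x\in\mathcal B:\|P_t(\Phi x-u)\|^2\le\epsilon\}$$
contains $x^*$, and is known from $\psi_0,\dots,\psi_{t-1}$. MLP selects $x_t\in\mathcal X_t$ and computes
$$(I-P_t)\Phi x_t=r_tq_t\quad(r_t\ge0,\ \|q_t\|=1),\qquad\psi_t=\Phi^Tq_t. \tag{2}$$
If $r_t=0$, then $f(x_t)\le\epsilon$ and MLP returns $x_t$. Otherwise, after step $n$, it returns a minimizer $\hat x$ of $f$ over the convex hull of $x_1,\dots,x_n$. This takes $2n$ rounds, because $\psi_n$ is needed only in the analysis.

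The selection rule gives each coordinate its own prox-function. Put $J=\lceil\log\ell\rceil+1$ and $\eta=\sqrt{J/n}$. For $0\le j<J$, define $\omega_j:\mathbb R\to\mathbb R$ by $\omega_j(0)=\omega_j'(0)=0$ and
$$\omega_j''(a)=\frac1\eta+\frac1{\lambda_j(|a|+\zeta_j)},\qquad\lambda_j=\min\{2^j\eta,\tfrac14\},\qquad\zeta_j=\frac{100^{-2^j}}{J}.$$
Coordinate $i$ has a *level* $j_t(i)$, initially $J-1$. Let $\Omega_t(x)=\sum_i\omega_{j_t(i)}(x(i))$, and let $D_t$ be its Bregman distance. Starting from $z_1=0$, the recursion is
$$x_t=\arg\min_{x\in\mathcal X_t}D_t(x,z_t),\qquad\nabla\Omega_t(z_t^+)=\nabla\Omega_t(x_t)-\chi_t, \tag{3}$$
where
$$\chi_t(i)=\psi_t(i)+2\lambda_{j_t(i)}\nu_t(i)\operatorname{sign}x_t(i),\qquad\nu_t(i)=\psi_t(i)^2\,\mathbf 1\{|\psi_t(i)|\le1\}.$$
Suppose that $i$ has now spent $\tau$ steps at level $j\ge1$, and let $V$ be the sum of $\nu(i)$ over those steps. If
$$V>2^{-j}(4\tau+n/J)+8, \tag{4}$$
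then $i$ moves to level $j-1$ and $z_{t+1}(i)=0$. All other coordinates keep their level and have $z_{t+1}(i)=z_t^+(i)$.

Several ingredients are borrowed. Projection onto $\mathcal X_t$ is a level method [11]. Keeping a low-rank model of the matrix and amortizing its updates is the idea of [8]. The functions $\omega_j$ resemble the hypentropy of [12], and the second-order correction in $\chi_t$ follows [13, 14]. The new ingredient is the rule (4), together with a bound on the number of coordinates that reach each level.

**Theorem 2** *Let $N\ge4K$ and $T\ge2$. On every admissible instance for $\Sigma_K$, MLP returns $\hat x\in\mathcal B$ with*
$$f(\hat x)-\epsilon\le CLR^2\rho(T).$$
*If it does not stop early, it also has the online guarantee $f(\hat x)-\epsilon\le4/\sum_{t=1}^nr_t^{-2}$.*

This gain over Nesterov's method does not extend to all structured models.

**Theorem 3** *Let $\Delta\ge2$, $N=2K\Delta$ and $K\ge CT^2$. For $\Sigma_{K,\Delta}$, the optimal worst-case value of $f(\hat x)-\epsilon$ among deterministic $T$-round algorithms is, up to absolute constants,*
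$$LR^2\min\left\{\frac1T,\frac{\log\Delta}{T^2}\right\}.$$
*The lower bound holds on noiseless instances.*

The smaller model is harder because (1) then constrains $\Phi$ on fewer vectors. The next section constructs the hard instances, and the appendix contains the proofs.

## 4 Hard Instances

**Resisting oracle.** We use a bidiagonal chain, as in [7, 9]. Fix $n\ge T+2$ and $\gamma>0$. By adding rounds, we may assume that the algorithm makes $n-1$ queries and that $x_{n-1}=\hat x$.

Choose a unit vector $q_1\in\mathbb R^{2n}$ and a vector $g_1\in\mathbb R^N$. After seeing query $t$, choose a unit vector $q_{t+1}$ and a vector $g_{t+1}$ with
$$q_{t+1}\perp q_1,\dots,q_t,y_1,\dots,y_t,\qquad g_{t+1}\perp x_1,\dots,x_t. \tag{5}$$
With $g_0=0$, the instance is
$$\Phi=\sum_{t=1}^nq_t(g_t-g_{t-1})^T,\qquad u=\gamma q_1 .$$
By (5), the answers to query $t$ depend only on $g_1,\dots,g_t$ and $q_1,\dots,q_{t+1}$. They can therefore be given before the rest of $\Phi$ is chosen. Moreover, $\langle\sum_tq_t,u-\Phi\hat x\rangle=\gamma-\langle g_n,\hat x\rangle=\gamma$. Hence
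$$f(\hat x)\ge\gamma^2/n,\qquad\text{while }f(x^*)=0\text{ if }\langle g_t,x^*\rangle=\gamma\text{ for all }t. \tag{6}$$

If $\|y\|\le1$, then $\Phi^Ty=\sum_tw_tg_t$ for some $w$ in
$$\mathcal W=\{(\alpha_t-\alpha_{t+1})_{t=1}^n:\ \|\alpha\|\le1,\ \alpha_{n+1}=0\}.$$
Each $w\in\mathcal W$ has $\|w\|\le2$, and its sum over any interval is at most 2 in magnitude.

**From martingales to matrices.** In [9], the chain is built from projected independent Gaussian vectors. We instead let each coordinate follow a martingale, and place the signal on coordinates where a rare event occurs.

**Lemma 1** *Let $N\ge 4K$ and $p=K/N$. Let $d=(d_1,\dots,d_n)$ be a martingale difference sequence on a finite probability space, with $|d_t|\le1$. Suppose that an event $E$ and numbers $\gamma>0$, $b\ge1$ satisfy*

*(a) $\mathbb P(E)\ge p/2$;*

*(b) $\|\mathbb E[d\mid E]-\gamma\mathbf 1\|\le2$;*

*(c) $\mathbb E[\langle w,d\rangle^2\,\mathbf 1\{|\langle w,d\rangle|>b\}]\le p$ for all $w\in\mathcal W$.*

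*If $K\ge Cn^2$ and $T\le n-2$, then every deterministic $T$-round algorithm has $f(\hat x)\ge LR^2\gamma^2/(2880\,b^2n)$ on some noiseless admissible instance for $\Sigma_K$.*

**Sudden elimination.** Divide time into $m$ blocks of length $h$, and pick one block uniformly. In that block, draw fair signs up to and including the first $-1$, or until the block ends. These signs are the nonzero entries of $d$. The event $E$ is that all $h$ signs equal $+1$. The stopped sequence is the classical dyadic martingale, familiar from decoupling theory [15]. It gives the first two regimes.

**Staged elimination.** Divide time into $H$ stages of length $m\ge2^H$, and put $s_j=2^{H-j}$ for $1\le j\le H$. The process starts alive with probability $p\exp(3\sum_js_j)$, which our choice of $H$ will make at most 1.

If it enters stage $j$ alive, it draws $\xi$ uniformly from $\{\pm1\}^m$, and the entries of $d$ in that stage are $\xi/\sqrt{s_j}$. It then survives with probability
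$$\min\{1,e^{-3s_j}\Lambda_j(\xi)\},\qquad\Lambda_j(\xi)=\prod_{t=1}^m\Big(1+\sqrt{s_j/m}\,\xi_t\Big). \tag{7}$$
A dead process produces zeros, and $E$ is survival of all stages.

The amplitude grows as the living coordinates become rarer. Every stage gives the survivors roughly the same drift $m^{-1/2}$, yet (c) holds with $b$ independent of $H$. There is room for about $\log\log(N/K)$ stages, which gives the third regime.

**Stable embeddings.** The matrices above have few rows and no lower isometry. At the cost of noise, we can supply one. Fix $\Psi$ with $O(K\ell)$ rows such that $\|x\|^2\le\|\Psi x\|^2\le2\|x\|^2$ on $\Sigma_{2K}$. Append $\sqrt\mu\,\Psi$ to $\Phi$ and zeros to $u$, where $\mu=cL\rho(T)/4$ and $c$ is the constant of Theorem 1. Take $\epsilon=2\mu R^2$.

The new rows reveal nothing and cannot decrease $f$, so $f(\hat x)-\epsilon\ge cLR^2\rho(T)/2$. For $N/K$ large enough that $M<N$, the lower bound thus persists for stable embeddings with $L_{2K}/\mu_{2K}=O(1/\rho(T))$.

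## 5 Conclusion

The two objective bounds of [1] cannot be merged without loss. For deterministic algorithms and $\ell^2\le T\le c\sqrt K$, the loss for plain sparsity has order exactly $\log\log(N/K)$. For the spike trains of Theorem 3, the better of Frank–Wolfe and Nesterov's method is already optimal.

Our results count matrix-vector products. MLP solves an explicit convex program at each step, and its output need not be sparse. Randomized algorithms and the range $T\gg\sqrt K$ are not settled here.

## Appendix: Proofs of Lemma 1 and Theorems 1–3

**Proof 1 (Lemma 1)** Reserve $2n$ coordinates. Attach an independent copy $(d^{(i)},E^{(i)})$ of $(d,E)$ to each of the other $N-2n\ge N/2$ coordinates, and let $\mathbf d_t=(d_t^{(i)})_i$.

Let $\Pi_t$ project onto the span of the unreserved parts of $x_1,\dots,x_{t-1}$. Let $v_t\in\mathbb R^{2n}$ be a unit vector orthogonal to their reserved parts and to $v_1,\dots,v_{t-1}$. Choose $v_t$ and $q_t$ by fixed rules, and set
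$$g_t=\big((I-\Pi_t)\mathbf d_t,\ \sqrt K\,v_t\big).$$
This satisfies (5). We announce $L=64b^2K$ and $R^2=45/K$, and show that the instance is admissible with positive probability. For $K\ge Cn^2$, each of the four events below fails with probability at most $1/8$.

*The projections are small.* Given $\mathbf d_1,\dots,\mathbf d_{t-1}$, the projector $\Pi_t$ is fixed. The entries of $\mathbf d_t$ are then independent, centered and bounded by 1. Thus $\mathbb E\|\Pi_t\mathbf d_t\|^2\le n$, and Markov's inequality gives our first event:
$$\sum_t\|\Pi_t\mathbf d_t\|^2\le K. \tag{8}$$

*The restricted norm is bounded.* Fix $w\in\mathcal W$, and let $Y_i=\langle w,d^{(i)}\rangle^2\mathbf 1\{|\langle w,d^{(i)}\rangle|>b\}$. These variables are independent, lie in $[0,4n]$, and have total mean at most $K$ by (c). Since $e^a\le1+2a$ on $[0,1]$,
$$\mathbb P\Big(\sum_iY_i>3K\Big)\le e^{-3K/(4n)}e^{2K/(4n)}=e^{-K/(4n)}.$$
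Outside this event, $\|\sum_tw_t\mathbf d_t\|_{(K)}^2\le(b^2+3)K\le4b^2K$.

Our second event is that this bound holds for every $\alpha$ in a $\frac12$-net of the unit sphere. It fails with probability at most $5^ne^{-K/(4n)}$. On this event, $\|\sum_tw_t\mathbf d_t\|_{(K)}\le4b\sqrt K$ for all $w\in\mathcal W$. The projections add at most $2\sqrt K$ by (8), and the reserved part adds at most $2\sqrt K$. Hence $\|\Phi^Ty\|_{(K)}\le8b\sqrt K=\sqrt L$ for every unit vector $y$.

*A sparse solution exists.* The number of events $E^{(i)}$ that occur is binomial, with mean at least $K/4$ by (a). Our third event is that at least $k=\lfloor K/8\rfloor\ge K/9$ of them occur. Let $S$ consist of the first $k$ such indices.

Given which events occur, the vectors $d^{(i)}$ for $i\in S$ are independent and have the law of $d$ conditioned on $E$. Their average has mean squared distance at most $n/k$ from $\mathbb E[d\mid E]$. Our fourth event is that this distance is at most 1.

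Put $x'=\mathbf 1_S/k$ and $e_t=\gamma-\langle(I-\Pi_t)\mathbf d_t,x'\rangle$. By (b) and (8), $\|e\|\le2+1+\sqrt{K/k}\le6$. The vector
$$x^*=\Big(x',\ K^{-1/2}\sum_te_tv_t\Big)$$
has at most $k+2n\le K$ nonzero entries. It satisfies $\|x^*\|^2\le45/K$ and $\langle g_t,x^*\rangle=\gamma$ for all $t$. Since $LR^2=2880b^2$, the lemma follows from (6). ∎

**Proof 2 (Theorem 1)** In each application of Lemma 1 we will have $T+2\le n\le3T$, so $K\ge CT^2$ suffices.

*Sudden elimination.* Take $h=\min\{T,\lfloor\ell\rfloor\}$, $m=\lceil(T+2)/h\rceil$ and $n=mh$. Then $\mathbb P(E)=2^{-h}\ge p$ and $\mathbb E[d_t\mid E]=1/m$. The quantity $\langle w,d\rangle$ is an interval sum of $w$ minus at most one entry, so its magnitude is at most 4. Lemma 1 with $\gamma=1/m$ and $b=4$ gives
$$\frac{f(\hat x)}{LR^2}\ge\frac{ch^2}{n^3}\ge c'\min\left\{\frac1T,\frac{\ell^2}{T^3}\right\}. \tag{9}$$

If $T\le\ell\log\ell$, then $\log\ell/T^2\le C\ell^2/T^3$, and (9) proves the theorem. Otherwise, it remains to prove the lower bound $c\log\ell/T^2$, since we may use the worse of the two instances. For $\ell<10$, this follows from Lemma 1 with $n=T+2$, $d=0$, $E$ the whole space, $\gamma=n^{-1/2}$ and $b=1$.

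*Staged elimination.* Let $\ell\ge10$ and $T>\ell\log\ell$. Take
$$H=\lfloor\log(\ell/5)\rfloor,\qquad m=\lceil(T+2)/H\rceil,\qquad n=mH,\qquad\gamma=m^{-1/2}.$$
Then $m\ge\ell\ge2^H$ and $3\sum_js_j\le3\ell/5\le\ln(1/p)$, so the process is well defined. Each new sign is fair given the past, so $d$ is a martingale difference sequence.

Let $Q_j$ be the probability law with density $\Lambda_j$ relative to uniform signs, and let $Q=\bigotimes_jQ_j$. Under $Q$, the scaled signs are independent, with mean $\gamma$ and variance at most 1. By (7), the law of the signs restricted to $E$ has density
$$p\prod_j\min\{1,e^{3s_j}/\Lambda_j\}\le p$$
relative to $Q$. Since $\mathbb E_{Q_j}\Lambda_j=(1+s_j/m)^m\le e^{s_j}$, Markov's inequality gives
$$\mathbb P(E)\ge p\Big(1-\sum_je^{-2s_j}\Big)\ge p/2 .$$
This is (a). It also shows that the conditional law given $E$ is at most $2Q$. Thus $\mathbb E[\langle v,d-\gamma\mathbf 1\rangle^2\mid E]\le2$ for every unit vector $v$, which implies (b).

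For (c), fix $w\in\mathcal W$. If $k$ is the last stage entered alive, then $\langle w,d\rangle$ equals $Z_k=\sum_{t\le km}w_td_t$. Restricted to the event of entering stage $k$ alive, the law of the first $k$ stages is at most
$$p\exp\Big(3\sum_{j\ge k}s_j\Big)Q'\le pe^{6s_k}Q',\qquad Q'=Q_1\otimes\dots\otimes Q_{k-1}\otimes\text{uniform}.$$

Under $Q'$, the mean of $Z_k$ is $\gamma\sum_{t\le(k-1)m}w_t$, which is at most 2 in magnitude. Its terms are independent and bounded by $|w_t|/\sqrt{s_k}$. For $a\ge4$, Hoeffding's inequality yields
$$Q'(|Z_k|>a)\le2e^{-s_k(a-2)^2/8}\le2e^{-s_ka^2/32}.$$
Integrating this tail with $b=24$, we obtain
$$\mathbb E_{Q'}\big[Z_k^2\mathbf 1\{|Z_k|>b\}\big]\le(2b^2+64)e^{-18s_k}\le e^{-7s_k}.$$
The expectation in (c) is therefore at most $p\sum_ke^{-s_k}\le p$. Lemma 1 now gives
$$\frac{f(\hat x)}{LR^2}\ge\frac c{mn}=\frac{cH}{n^2}\ge\frac{c'\log\ell}{T^2}.\qquad∎$$

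**Proof 3 (Theorem 2)** We may assume that all $r_t$ are positive. With $L=R^2=K$, every $x\in\mathcal B$ satisfies $\|x\|^2\le K$, $\|x\|_1\le K$ and $\|\Phi x\|\le K$. If $q$ is a unit vector and $\psi=\Phi^Tq$, then $\|\psi\|_{(K)}^2\le K$. So fewer than $K$ entries of $\psi$ exceed 1 in magnitude, and
$$\sum_i\psi(i)^2\,\mathbf 1\{|\psi(i)|>1\}\le K. \tag{10}$$

*Step 1: the online guarantee.* Let $G_t$ be the minimum of $f-\epsilon$ over the convex hull of $x_1,\dots,x_t$. We may assume $G_n>0$. We have $G_1\le r_1^2$.

For $t\ge2$, the residual of the previous minimizer lies in the range of $P_t$. Mixing that minimizer with $x_t\in\mathcal X_t$, and using convexity within this range, gives
$$G_t\le(1-\theta)G_{t-1}+\theta^2r_t^2\qquad(0\le\theta\le1).$$
The choice $\theta=\min\{1,G_{t-1}/(2r_t^2)\}$ yields $1/G_t\ge1/G_{t-1}+1/(4r_t^2)$. By summation and Jensen's inequality,
$$G_n\le\frac4{\sum_tr_t^{-2}}\le\frac4{n^3}\Big(\sum_tr_t\Big)^2. \tag{11}$$

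As $r_t^2\le\|\Phi x_t\|^2\le LR^2$, we get $G_n\le4LR^2/n$. This bound holds for any model and any selection $x_t\in\mathcal X_t$, and it proves the theorem when $n<2\ell$.

Assume from now on that $n\ge2\ell$. By (2), $r_t=\langle\psi_t,x_t\rangle$. Since the $q_t$ are orthonormal, $\sum_t\langle\psi_t,x^*\rangle\le\sqrt n\,\|\Phi x^*\|\le K\sqrt n$. In view of (11), it suffices to prove
$$\sum_{t=1}^n\langle\psi_t,x_t-x^*\rangle\le CK\big(\sqrt{nJ}+\ell\big). \tag{12}$$

*Step 2: few coordinates reach low levels.* Let $N_j$ count the coordinates that ever visit level $j$. We claim that
$$N_j\le8J\,25^{2^j}K. \tag{13}$$
For $j=J-1$, this follows from $N=2^\ell K$.

For $j<J-1$, put $s=2^{j+1}\le n$. Split time into at most $2n/s$ consecutive intervals $I$ of length $s$, the last possibly shorter. Write $\psi_I(i)=(\psi_t(i))_{t\in I}$.

If $\|\psi_I(i)\|>2$, some $\alpha$ in a fixed $\frac12$-net of the unit sphere satisfies $\langle\alpha,\psi_I(i)\rangle\ge\|\psi_I(i)\|/2>1$. This inner product is entry $i$ of $\Phi^T\sum_{t\in I}\alpha_tq_t$. Applying (10) to every net point and every interval gives
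$$\sum_iX(i)\le\frac{8\cdot5^sKn}s,\qquad X(i):=\sum_I\|\psi_I(i)\|^2\,\mathbf 1\{\|\psi_I(i)\|>2\}.$$
A stay of $\tau$ steps meets at most $\tau/s+2$ intervals, so it has $V\le4\tau/s+8+X(i)$. By (4), leaving level $j+1$ requires $X(i)>n/(Js)$. At most $8J\,5^sK$ coordinates satisfy this, which proves (13). Consequently,
$$\sum_j\lambda_j\zeta_jN_j\le8\eta K\sum_j2^j4^{-2^j}\le4\eta K. \tag{14}$$

*Step 3: one mirror step.* Fix $t$ and $i$, and omit the level index. The function $\phi=(\omega')^{-1}$ satisfies $0<\phi'\le\min\{\eta,\lambda(|\phi|+\zeta)\}$. By conjugate duality, coordinate $i$ contributes at most $\frac12\chi_t(i)^2\max\phi'$ to $D_t(x_t,z_t^+)$. Here the maximum is over the segment between $\omega'(x_t(i))$ and $\omega'(x_t(i))-\chi_t(i)$.

If $|\psi_t(i)|>1$, then $\chi_t(i)=\psi_t(i)$, and the contribution is at most $\eta\psi_t(i)^2/2$. These contributions total at most $\eta K/2$ by (10).

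If $|\psi_t(i)|\le1$, then $|\chi_t(i)|\le\frac32|\psi_t(i)|$. By Grönwall's inequality, $|\phi|+\zeta$ grows by a factor at most $e^{3/8}$ along the segment. Since $\frac98e^{3/8}<2$, the contribution is at most $2\lambda\nu_t(i)(|x_t(i)|+\zeta)$.

Together with (14), these two cases give
$$D_t(x_t,z_t^+)\le9\eta K+2\sum_i\lambda_{j_t(i)}\nu_t(i)|x_t(i)|. \tag{15}$$

*Step 4: summation.* Since $x^*\in\mathcal X_t$, the Bregman projection in (3) satisfies $D_t(x^*,x_t)\le D_t(x^*,z_t)$. The three-point identity then gives
$$\langle\chi_t,x_t-x^*\rangle\le D_t(x^*,z_t)-D_t(x^*,z_t^+)+D_t(x_t,z_t^+).$$
On the other hand,
$$\langle\chi_t,x_t-x^*\rangle\ge\langle\psi_t,x_t-x^*\rangle+2\sum_i\lambda_{j_t(i)}\nu_t(i)\big(|x_t(i)|-|x^*(i)|\big).$$
The terms with $|x_t(i)|$ cancel against (15).

When coordinate $i$ enters level $j$, its nonnegative Bregman term is replaced by $\omega_j(x^*(i))$. This happens at most once for each pair $(i,j)$. Let $V_j(i)$ be the sum of $\nu_t(i)$ over the $\tau_j(i)$ steps that $i$ spends at level $j$. Telescoping gives
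$$\sum_t\langle\psi_t,x_t-x^*\rangle\le\sum_{i,j}\omega_j(x^*(i))+9\eta Kn+2\sum_i|x^*(i)|\sum_j\lambda_jV_j(i). \tag{16}$$

Since $\nu_t(i)\le1$, rule (4) ensures $V_j(i)\le2^{-j}(4\tau_j(i)+n/J)+9$. This also holds at level 0, where $V_0(i)\le\tau_0(i)$. Hence $\sum_j\lambda_jV_j(i)\le5\eta n+9J/4$, and the last two terms of (16) total at most $K(19\sqrt{nJ}+5J)$.

Finally, integration and the inequality $\ln(1+|a|/\zeta_j)\le\ln(1/\zeta_j)+|a|$ give
$$\omega_j(a)\le\frac{a^2}{2\eta}+\frac{|a|\ln(1/\zeta_j)+a^2}{\lambda_j}.$$
Using $1/\lambda_j\le2^{-j}/\eta+4$ and $\sum_j2^j\le4\ell$, we conclude that
$$\sum_{i,j}\omega_j(x^*(i))\le K\sum_{j<J}\left[\frac1{2\eta}+\big(5\cdot2^j+\ln J+1\big)\Big(\frac{2^{-j}}\eta+4\Big)\right]\le CK\Big(\frac J\eta+\ell\Big).$$
As $J/\eta=\sqrt{nJ}$ and $J\le C\log\ell$, this proves (12) and the theorem. ∎

**Proof 4 (Theorem 3)** *Lower bound.* Put $h=\min\{T,\lfloor\log\Delta\rfloor\}$, $m=\lceil(T+2)/h\rceil$, $n=mh\le3T$ and $k=\lfloor K/m\rfloor$. We may assume $K\ge2n^2$, so that $k\ge2nh$.

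Choose $mk$ groups of $2^h$ consecutive coordinates, separated by at least $\Delta$ unused coordinates. A model support meets each group at most once. Conversely, any choice of at most one coordinate per group is a model support. Assign $k$ groups to each of $m$ time blocks of length $h$.

We run the resisting oracle with $\gamma=1$. At the start of a block, its groups are alive and all their coordinates are candidates. At time $t$ in the block, split the candidates of each living group $A$ into equal halves $A^+$ and $A^-$. Set
$$g_t=\sum_A\sigma_A(\mathbf 1_{A^+}-\mathbf 1_{A^-}),$$
where $\sigma$ is a vertex of the nonempty polytope defined by $|\sigma_A|\le1$ and $g_t\perp x_1,\dots,x_{t-1}$.

As in the rounding argument of [16], fewer than $n$ entries of $\sigma$ differ from $\pm1$. The corresponding groups die. Each other group keeps as candidates the half on which $g_t=1$.

At the end of block $a$, there remain $k_a\ge k-nh\ge k/2$ living groups, each with one candidate. Give $x^*$ the value $1/k_a$ on these candidates, and zero elsewhere. Then $x^*\in\Sigma_{K,\Delta}$, $\langle g_t,x^*\rangle=1$ for all $t$, and $\|x^*\|^2\le2m/k$.

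For a coordinate $i$ assigned to block $a$, the values $g_t(i)$ in that block form a run of ones, followed by at most one entry in $[-1,1]$, and then zeros. Let $\beta_a$ be the maximum of $|\alpha_t|$ over the block and the index after it. Then $|\sum_t(\alpha_t-\alpha_{t+1})g_t(i)|\le4\beta_a$, and $\sum_a\beta_a^2\le2$ for $\|\alpha\|\le1$. A model support contains at most $k$ coordinates assigned to each block.

Thus (1) holds with $L=32k$, $R^2=2m/k$ and $\epsilon=0$. By (6),
$$\frac{f(\hat x)}{LR^2}\ge\frac1{64mn}=\frac h{64n^2}\ge c\min\left\{\frac1T,\frac{\log\Delta}{T^2}\right\}.$$

*Upper bound.* Step 1 of Proof 3 gives the rate $1/T$. For the other rate, split the coordinates into $2K$ intervals $I$ of length $\Delta$, and put $\|x\|_{1,2}^2=\sum_I\|x_I\|_1^2$. On the model, this norm equals the Euclidean norm.

Every $x$ is a convex combination of vectors that have at most one nonzero entry in each $I$, of magnitude $\|x_I\|_1$. Separating odd and even intervals writes each such vector as a sum of two orthogonal model vectors. Hence $\|\Phi x\|^2\le2L\|x\|_{1,2}^2$, and $\nabla f$ is $4L$-Lipschitz for this norm.

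Let $r=1+1/\log\Delta$. The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex for $\|\cdot\|_r$ [18], and $\|x_I\|_1\le2\|x_I\|_r$. So $\frac12\sum_I\|x_I\|_r^2$ is $1/(4\log\Delta)$-strongly convex for $\|\cdot\|_{1,2}$. It is at most $R^2/2$ on the ball $\|x\|_{1,2}\le R$, which contains $x^*$.

With an $L'$-Lipschitz gradient and a $\sigma$-strongly convex prox-function bounded by $D$, Nesterov's method has error at most $4L'D/(\sigma t^2)$ after $t$ gradients [2, Theorem 2]. Here this is $O(LR^2\log\Delta/T^2)$. ∎
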